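\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Sr}{\mathcal{D}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\oo}[1]{\mathopen]#1\mathclose[}
\newcommand{\oc}[1]{\mathopen]#1\mathclose]}
\newcommand{\co}[1]{\mathopen[#1\mathclose[}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assm}{Assumption}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{A short proof of the solution to six elementary discretionary
stopping problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Johnson's explicit solution of six infinite horizon
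stopping problems. The state process is a non-explosive one-dimensional It\^o
diffusion and the discount rate is state-dependent and bounded away from zero.
The payoff is a difference of convex functions, is negligible relative to the
fundamental solutions at the boundaries, and has one of six sign patterns
under the generator. Dividing it by the sum of the fundamental solutions gives
a continuous function on $[0,1]$. All six problems are then solved by optional
stopping for a straight line above its graph, and the two-sided free boundary
is found by taking a highest chord. The published preprint statement needs
amendment in the butterfly and straddle cases. We show this by examples, and
prove the affected conclusions under necessary and sufficient conditions.

\medskip\noindent
{\em Keywords\/}: Optimal stopping, One-dimensional diffusions, Free
boundaries, Convexity

\medskip\noindent
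{\em Mathematics Subject Classifications\/}: 60G40 (60J60, 93E20)
\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding when to commit to an investment whose return is uncertain leads
naturally to a stopping problem. In a standard model, the state of the market
evolves in an interval $\CI=\oo{\alpha,\beta}$ according to
\begin{equation}\label{SDE}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\CI,
\end{equation}
and the investor seeks a stopping time $\tau$ with the largest value of
\begin{equation}\label{J}
\e_x\big[e^{-\Lambda_\tau}g(X_\tau)\ind{\tau<\infty}\big],
\qquad\text{where }\Lambda_t=\int_0^t r(X_s)\,ds.
\end{equation}
Johnson \cite[Theorem 4.1]{J} solves this problem in six cases, which include
payoffs of call, put, butterfly and straddle type. The answers are expressed
through the decreasing and increasing fundamental solutions, $\phi$ and
$\psi$, of the associated ODE.

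The proof in \cite{J} goes through variational inequalities. It rests on the
verification theory of Lamberton and Zervos \cite{LZ}, which involves local
times and potentials of measures. In the straddle case it also constructs two
implicitly defined curves, compares their derivatives and shows that they
cross.

A second route goes through excessive functions. Dynkin and Yushkevich
\cite{DY} identify the value function for absorbed Brownian motion with a
concave majorant. Dayanik and Karatzas \cite{DK} and Dayanik \cite{D} extend
this to discounted diffusions by plotting $g/\phi$ against $\psi/\phi$. Once
that theory is in place, the straddle case becomes the search for a double
tangent to a graph over a half-line. Crocce and Mordecki \cite{CM} instead use
the Riesz representation, and obtain the continuation region by enlarging
intervals. Two-sided rules are also studied by Alvarez \cite{A} and Lempa
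\cite{L}.

The martingale route of Beibel and Lerche \cite{BL1,BL2} is the closest to
ours. For a given starting point they maximise the ratio of $g$ to a convex
combination of $\phi$ and $\psi$, and in the two-sided case they tune the
weight until two suprema agree. Christensen and Irle \cite{CI} characterise
stopping points as maximisers of such ratios, and Matom\"aki \cite{M} develops
the one-sided theory. Helmes and Stockbridge \cite{HS} use a linear programme
over measures to prove a duality between two-point stopping rules and upper
bounds for the value.

We take three ideas from this literature: the link between convexity and the
sign of the generator \cite{DK}, the upper bound furnished by a harmonic
majorant \cite{BL2,CI,LZ}, and optimisation over exit intervals \cite{A,HS}.
Our contribution is an arrangement in which each takes a few lines and none of
the surrounding theory is needed. We plot $g/(\phi+\psi)$ against
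$\psi/(\phi+\psi)$. This is the Beibel--Lerche ratio with equal weights, drawn
in a projective image of the Dayanik--Karatzas coordinates. The graph is then
\emph{compact}, and the inaccessible boundaries become ordinary points of it.
As a result, one lemma verifies the rules with no, one or two thresholds, and
the two-sided boundary comes from the maximum of a continuous function on a
rectangle. There is no crossing argument and no weight to tune. Beyond the
standard properties of $\phi$ and $\psi$, the only probabilistic tool is
optional stopping. We make no use of the Markov property, dynamic programming,
excessive functions or the It\^o--Tanaka formula for $g$.

The theorem in \cite{J}, by which we always mean the arXiv text, is not
correct exactly as printed. Our Theorem \ref{thm} amends it in three places.
\begin{enumerate}
\item In Case VI two boundary inequalities are stated in weak form. The
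two-sided boundary exists if and only if both are strict.
\item In Case VI the generator applied to $g$ is only asked to be positive
somewhere in a middle interval. The formula for the value function holds if
and only if it dominates $g$ on that interval. This is automatic when the sign
is non-negative throughout the interval.
\item In Case V the coefficients are strictly positive if and only if $g$
takes a positive value. Also, waiting is strictly better than stopping in the
stated continuation region except at ties, which we identify.
\end{enumerate}

Section \ref{problem} fixes the assumptions, and Section \ref{implications}
derives from them the two lemmas that drive the proof. The six problems are
stated and solved in Section \ref{soln}. Section \ref{ex} contains examples,
which justify the amendments, and the Appendix gives the chord argument.

\section{Formulation of the problem and standard facts}\label{problem}

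A \emph{stopping strategy} consists of a weak solution of (\ref{SDE}) and a
stopping time of its filtration. The value function $v(x)$ is the supremum of
(\ref{J}) over all stopping strategies.

\begin{assm}\label{A1}
The functions $\mu,\sigma,r:\CI\to\R$ are Borel measurable, $\sigma^2$ is
strictly positive and locally bounded, $r\ge r_0$ for a constant $r_0>0$, and
$(1+|\mu|+r)/\sigma^2$ is locally integrable. The solution of (\ref{SDE}) does
not explode.
\end{assm}

Under this assumption (\ref{SDE}) has a weak solution
\cite[Section 5.5]{KS}. We use the following classical facts, which are
collected in \cite[Section 2]{LZ}. The equation
\begin{equation}\label{ODE}
\tfrac12\sigma^2f''+\mu f'-rf=0
\end{equation}
has strictly positive $C^1$ solutions $\phi$ and $\psi$, with locally
absolutely continuous derivatives, such that $\phi$ decreases, $\psi$
increases,
\[
\lim_{x\downarrow\alpha}\phi(x)=\lim_{x\uparrow\beta}\psi(x)=\infty
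\qquad\text{and}\qquad \W:=\phi\psi'-\phi'\psi>0 .
\]
For every weak solution, $e^{-\Lambda}\phi(X)$ and $e^{-\Lambda}\psi(X)$ are
continuous local martingales.

\begin{assm}\label{A2}
The payoff $g:\CI\to\R$ is a difference of two convex functions, and
\begin{equation}\label{limg}
\lim_{x\downarrow\alpha}\frac{g(x)}{\phi(x)}
=\lim_{x\uparrow\beta}\frac{g(x)}{\psi(x)}=0 .
\end{equation}
\end{assm}

The second distributional derivative $g''$ is then a measure, and we define
\[
\Lop g(dx)=\tfrac12\sigma^2g''(dx)+(\mu g'_+-rg)\,dx,
\qquad \nu(dx)=\frac{2}{\sigma^2\W}\,\Lop g(dx).
\]
Both measures are locally finite. We call $\Lop g$ \emph{positive} on a set
$K$ if its restriction to $K$ is a non-negative measure that charges every
non-empty open interval in $K$. \emph{Negative} is defined in the same way,
while $\Lop g\ge0$ and $\Lop g\le0$ refer to the sign alone. Our assumptions
are those of \cite{J} without its integrability condition on $\Lop g$, which
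we shall not use.

The free boundary conditions of \cite{J} for a pair $a<b$ in $\CI$ read
\begin{equation}\label{q}
\int_{[a,b]}f\,d\nu\ \le\ 0\ \le\ \int_{\oo{a,b}}f\,d\nu
\qquad\text{for }f=\phi\text{ and }f=\psi.
\end{equation}

\section{Geometric implications of the formulation}\label{implications}

Let $u=\phi+\psi$ and $p=\psi/u$. Since $p'=\W/u^2>0$, the map $p$ is an
increasing bijection from $\CI$ onto $\oo{0,1}$, and we put $p(\alpha)=0$ and
$p(\beta)=1$. Define
\[
G(p(x))=\frac{g(x)}{u(x)}\quad\text{for }x\in\CI,\qquad G(0)=G(1)=0 .
\]
By (\ref{limg}), $G$ is continuous on $[0,1]$. In particular $|g|$ is at most
a constant multiple of $u$. As $e^{-\Lambda}u(X)$ is a positive
supermartingale, the expectation in (\ref{J}) is well defined.

With $y=p(x)$ we have $g/\psi=G(y)/y$ and $g/\phi=G(y)/(1-y)$. Under the same
change of variables that takes $g$ to $G$, the function $A\phi+B\psi$ becomes
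the line
\begin{equation}\label{line}
\ell(y)=A(1-y)+By .
\end{equation}

\begin{lem}\label{l:shape}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\alpha\le a<b\le\beta$.
\begin{enumerate}
\item[(i)] If $\Lop g\ge0$ on $\oo{a,b}$, then $G$ is convex on $[p(a),p(b)]$,
strictly so if $\Lop g$ is positive there. The opposite sign gives concavity.
\item[(ii)] If $a,b\in\CI$ are not atoms of $\Lop g$, then $G$ is
differentiable at $p(a)$ and $p(b)$, and (\ref{q}) holds if and only if the
tangents at these points coincide.
\end{enumerate}
\end{lem}

\begin{proof}
For a solution $f$ of (\ref{ODE}), set $D_f=(g'_+f-gf')/\W$. The product rule
and the identity $\W'=-2\mu\W/\sigma^2$ give
\begin{equation}\label{dD}
dD_f=\frac1\W\Big(f\,g''(dx)-gf''\,dx
+\frac{2\mu}{\sigma^2}(g'_+f-gf')\,dx\Big)=f\,d\nu .
\end{equation}
The function $G$ is locally Lipschitz on $\oo{0,1}$, and
$G'_+\circ p=(g/u)'_+/p'=D_u$. By (\ref{dD}), the increments of $G'_+$ have
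the sign of $\Lop g$, which proves (i).

Away from the atoms of $\Lop g$, the function $g$ is differentiable, and hence
so is $G$. Since $D_\phi\psi-D_\psi\phi=g$ and $D_\phi+D_\psi=D_u$, the
tangent at $p(x)$ is the line (\ref{line}) with $A=-D_\psi(x)$ and
$B=D_\phi(x)$. With no atoms at $a$ and $b$, (\ref{dD}) turns (\ref{q}) into
the equalities $D_\phi(a)=D_\phi(b)$ and $D_\psi(a)=D_\psi(b)$. This proves
(ii).
\end{proof}

We call $\ell$ an \emph{upper line} if $\ell\ge G$ on $[0,1]$, and say that it
\emph{touches} at $y$ if $\ell(y)=G(y)$. A \emph{contact point} is a point at
which some upper line touches. An upper line touches at no interior point of
an interval where $G$ is strictly convex, and at no more than one point of an
interval where $G$ is strictly concave.

\begin{lem}\label{l:verify}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\alpha\le a\le b\le\beta$.
\begin{enumerate}
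\item[(i)] If the upper line (\ref{line}) touches at $p(a)$ and $p(b)$, then
$v=A\phi+B\psi$ on $[a,b]\cap\CI$. From any point of this set, and for any
weak solution, the first exit time from $\oo{a,b}$ is optimal.
\item[(ii)] If $G$ is concave on $[p(a),p(b)]$, and each of $p(a)$, $p(b)$ is
a contact point or belongs to $\{0,1\}$, then $v=g$ on $[a,b]\cap\CI$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $A=\ell(0)\ge0$, $B=\ell(1)\ge0$ and $h:=A\phi+B\psi\ge g$. Thus
$M=e^{-\Lambda}h(X)$ is a non-negative local martingale, and for every
strategy
\[
\e_x\big[e^{-\Lambda_\tau}g(X_\tau)\ind{\tau<\infty}\big]
\le\e_x\big[M_\tau\ind{\tau<\infty}\big]\le h(x).
\]
Now let $x\in[a,b]\cap\CI$ and let $\tau$ be the exit time from $\oo{a,b}$.
Touching at $0$ forces $A=0$, and touching at $1$ forces $B=0$. Hence $h$ is
bounded on $[a,b]\cap\CI$, and $M_{t\wedge\tau}$ is a bounded martingale. On
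$\{\tau=\infty\}$ it tends to $0$, because $\Lambda_t\ge r_0t$. On
$\{\tau<\infty\}$ we have $X_\tau\in\{a,b\}\cap\CI$, where $h=g$. So both
inequalities above are equalities.

(ii) By (i), applied to a single point, $v=g$ at every $x\in\CI$ for which
$p(x)$ is a contact point. It is therefore enough to treat
$c\in\oo{p(a),p(b)}$. By concavity there is a line $m$ with $m(c)=G(c)$ and
$m\ge G$ on $[p(a),p(b)]$. If $p(a)>0$, let $\ell$ be an upper line touching
at $p(a)$. Then $m-\ell$ is non-negative at $p(a)$ and non-positive at $c$, so
$m\ge\ell\ge G$ on $[0,p(a)]$. The same argument applies to $[p(b),1]$. Hence
$m$ is an upper line, and $c$ is a contact point.
\end{proof}

\section{The six elementary problems and their solution}\label{soln}

Below, $x_l\le x_r$ are points of $\CI$ and
$\Er=\oo{\alpha,x_l}\cup\oo{x_r,\beta}$. The cases are those of \cite{J}, less
a few hypotheses that turn out to be unnecessary.

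\begin{description}
\item[CASE I] $\Lop g$ is positive on $\CI$.
\item[CASE II] $\Lop g$ is negative on $\CI$.
\item[CASE III] (Call.) $\Lop g$ is positive on $\oo{\alpha,x_r}$ and negative
on $\co{x_r,\beta}$, and $g/\psi$ has a global maximum at $x_\psi\in\CI$.
\item[CASE IV] (Put.) $\Lop g$ is negative on $\oc{\alpha,x_l}$ and positive
on $\oo{x_l,\beta}$, and $g/\phi$ has a global maximum at $x_\phi\in\CI$.
\item[CASE V] (Butterfly.) $\Lop g$ is negative on $[x_l,x_r]$, and $g/\psi$
and $g/\phi$ have global maxima at $x_\psi$ and $x_\phi$ respectively, where
$x_l\le x_\psi\le x_\phi\le x_r$.
\item[CASE VI] (Straddle.) $\Lop g$ is negative and non-atomic on $\Er$,
$(g/\phi)'(x_\phi)=0$ for some $x_\phi\in\oc{\alpha,x_l}$, and
$(g/\psi)'(x_\psi)=0$ for some $x_\psi\in\co{x_r,\beta}$.
\end{description}

We write $y_l,y_r,y_\phi,y_\psi$ for the images of $x_l,x_r,x_\phi,x_\psi$
under $p$, and set
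\[
A_\phi=\frac{g(x_\phi)}{\phi(x_\phi)},\quad
B_\psi=\frac{g(x_\psi)}{\psi(x_\psi)},\quad
\ell_\phi(y)=A_\phi(1-y),\quad \ell_\psi(y)=B_\psi\,y .
\]
In Case VI we need the condition
\begin{equation}\label{cross}
\lim_{x\downarrow\alpha}\frac{g(x)}{\psi(x)}>B_\psi
\qquad\text{and}\qquad
\lim_{x\uparrow\beta}\frac{g(x)}{\phi(x)}>A_\phi .
\end{equation}
In that case $G$ is strictly concave on $[0,y_l]$ and on $[y_r,1]$, and it
vanishes at $0$ and $1$. So $G(y)/y$ decreases on $\oc{0,y_l}$ and
$G(y)/(1-y)$ increases on $\co{y_r,1}$. The limits in (\ref{cross}) therefore
exist, possibly as $+\infty$, and equal the suprema of these two ratios on
these intervals. Stationarity says that $\ell_\phi$ and $\ell_\psi$ are the
tangents to $G$ at $y_\phi$ and $y_\psi$.

We say that the problem \emph{is solved by} a set $\Sr\subseteq\CI$ if $v=g$
on $\Sr$ and $\tau^*=\inf\{t\ge0\mid X_t\in\Sr\}$ is optimal for every initial
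condition and every weak solution. We write $\Cr=\CI\setminus\Sr$.

\begin{thrm}\label{thm}
Let Assumptions \ref{A1} and \ref{A2} hold.

\medskip\noindent\textbf{Case I.} We have $v=0>g$ on $\CI$. The optimal time
is $\tau^*=\infty$, and no strategy that stops with positive probability is
optimal.

\medskip\noindent\textbf{Case II.} We have $v=g$ on $\CI$, and $\tau^*=0$ is
optimal.

\medskip\noindent\textbf{Case III.} The problem is solved by
$\Sr=\co{x_\psi,\beta}$. On $\Cr$ we have $v=B_\psi\psi>g$, and $B_\psi>0$.

\medskip\noindent\textbf{Case IV.} The problem is solved by
$\Sr=\oc{\alpha,x_\phi}$. On $\Cr$ we have $v=A_\phi\phi>g$, and $A_\phi>0$.

\medskip\noindent\textbf{Case V.} The problem is solved by
$\Sr=[x_\psi,x_\phi]$, with
\[
v=B_\psi\psi\ \text{ on }\oo{\alpha,x_\psi},\qquad
v=A_\phi\phi\ \text{ on }\oo{x_\phi,\beta}.
\]
Both coefficients are strictly positive unless $\max g=0$, in which event both
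vanish and $x_\psi=x_\phi$. On these two intervals $v>g$, except at any
further global maximisers of $g/\psi$ and $g/\phi$ respectively. There are no
such points if $\Lop g$ is positive on $\Er$.

\medskip\noindent\textbf{Case VI.}
\begin{enumerate}
\item[(a)] There are points $a<b$ in $\Er$ satisfying (\ref{q}) if and only if
(\ref{cross}) holds. The pair is then unique, $a<x_\phi$, $b>x_\psi$, and the
constants
\begin{equation}\label{AB}
A=\frac{g(a)\psi(b)-g(b)\psi(a)}{\phi(a)\psi(b)-\phi(b)\psi(a)},\qquad
B=\frac{g(b)\phi(a)-g(a)\phi(b)}{\phi(a)\psi(b)-\phi(b)\psi(a)}
\end{equation}
are strictly positive.
\item[(b)] Suppose that (\ref{cross}) holds. The problem is solved by
$\Sr=\oc{\alpha,a}\cup\co{b,\beta}$, with $v=A\phi+B\psi$ on $\Cr=\oo{a,b}$,
if and only if $A\phi+B\psi\ge g$ on $[x_l,x_r]$. If $\Lop g\ge0$ on
$\oo{x_l,x_r}$, then this inequality holds and $v>g$ on $\Cr$.
\item[(c)] Suppose that $\Lop g\ge0$ on $\oo{x_l,x_r}$. If the first
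(resp., second) inequality in (\ref{cross}) fails, then $v$ and $\tau^*$ are
given by the formulae of Case III (resp., Case IV).
\end{enumerate}
\end{thrm}

In each case we read the shape of $G$ from Lemma \ref{l:shape}(i). We then
apply Lemma \ref{l:verify}(i) to the components of $\Cr$ and Lemma
\ref{l:verify}(ii) to those of $\Sr$. This also proves that $\tau^*$ is
optimal, since it is the exit time from the initial component if $x\in\Cr$,
and is zero if $x\in\Sr$.

\medskip\noindent\textbf{Proof of Case I.}
The function $G$ is strictly convex and vanishes at $0$ and $1$. So $g<0$, and
$\ell=0$ is an upper line touching at $0$ and $1$. A strategy that stops with
positive probability has a strictly negative payoff.

\medskip\noindent\textbf{Proof of Case II.}
The function $G$ is concave on $[0,1]$, so Lemma \ref{l:verify}(ii) applies
with $a=\alpha$ and $b=\beta$.

\medskip\noindent\textbf{Proof of Cases III and IV.}
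In Case III, the maximality of $x_\psi$ says that $\ell_\psi$ is an upper
line. It touches at $0$ and $y_\psi$. By strict convexity it does not touch in
$\oo{0,y_r}$, so $y_\psi\ge y_r$. By strict concavity it touches nowhere else
in $[y_r,1]$. Thus $\ell_\psi>G$ on $\oo{0,y_\psi}$, and
$B_\psi=\ell_\psi(1)>0$. Since $G$ is concave on $[y_\psi,1]$, Lemma
\ref{l:verify} gives the result. Case IV is the same argument after the
reflection $y\mapsto1-y$.

\medskip\noindent\textbf{Proof of Case V.}
The upper line $\ell_\psi$ touches at $0$ and $y_\psi$, the upper line
$\ell_\phi$ touches at $y_\phi$ and $1$, and $G$ is concave on
$[y_\psi,y_\phi]$. Lemma \ref{l:verify} gives $v$ and $\tau^*$.

The coefficients $B_\psi=\max g/\psi$ and $A_\phi=\max g/\phi$ are
non-negative by (\ref{limg}), and each is strictly positive exactly when $g$
takes a positive value. If $y_\psi<y_\phi$, it does, because $G$ is strictly
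concave between these points and non-negative at both. The description of the
ties is immediate from the formula for $v$. If $\Lop g$ is positive on $\Er$,
they are excluded as in Case III.

\medskip\noindent\textbf{Proof of Case VI.}
(a) By Lemma \ref{l:shape}(ii), points $a<b$ in $\Er$ satisfy (\ref{q})
exactly when a single line $\ell$ is tangent to $G$ at both $p(a)$ and $p(b)$.
Lemma \ref{l:chord} in the Appendix gives the criterion for existence, the
uniqueness and the location of the pair. It also shows that $\ell>G$ on
$[0,y_l]\cup[y_r,1]$ away from $p(a)$ and $p(b)$. Write $\ell$ in the form
(\ref{line}). Then $A=\ell(0)>0$ and $B=\ell(1)>0$, and solving
$A\phi+B\psi=g$ at $a$ and $b$ gives (\ref{AB}).

(b) The inequality is necessary because $v\ge g$. If it holds, then $\ell$ is
an upper line touching at $p(a)$ and $p(b)$. Since $G$ is concave on
$[0,p(a)]$ and on $[p(b),1]$, Lemma \ref{l:verify} applies. If $\Lop g\ge0$ on
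$\oo{x_l,x_r}$, then $G-\ell$ is convex on $[y_l,y_r]$ and strictly negative
at both ends, hence strictly negative throughout.

(c) If the first inequality fails, then $\ell_\psi\ge G$ on $[0,y_l]$. The
same holds on $[y_r,1]$ by tangency, and then on $[y_l,y_r]$ by convexity. So
$\ell_\psi$ is an upper line touching at $0$ and $y_\psi$, and $G$ is concave
on $[y_\psi,1]$. Lemma \ref{l:verify} applies once more. The other alternative
is symmetric.
\hfill$\Box$

\begin{rem}
The formulae for $v$ and the optimality of $\tau^*$ remain true if `positive'
and `negative' are weakened to $\Lop g\ge0$ and $\Lop g\le0$. In Case VI the
existence proof in the Appendix uses only weak concavity, and (b) applies to
the pair constructed there, although uniqueness may be lost. The only new
possibility is $y_\psi<y_r$ in Case III, or its mirror image in Case IV. Then
the convex function $G-\ell_\psi\le0$ has a zero inside $[0,y_r]$, so it
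vanishes on that interval, and Lemma \ref{l:verify} applies with the division
at $x_r$.
\end{rem}

\section{Examples}\label{ex}

Let $X$ be a standard Brownian motion and $r=\frac12$, so that
$\phi(x)=e^{-x}$, $\psi(x)=e^x$ and $p(x)=\frac12(1+\tanh x)$. Any smooth
function $G$ on $[0,1]$ that vanishes at both ends defines a payoff
$g=u\cdot(G\circ p)$ satisfying Assumption \ref{A2}. This payoff also
satisfies the integrability condition of \cite{J}, because the measure
$u\,d\nu=d(G'\circ p)$ has finite total variation.

\begin{exmp}[The middle interval in Case VI]\label{ex1}
Take $G(y)=y(1-y)(1-2y)^2$, that is, $g(x)=\sinh^2x/(2\cosh^3x)$. This $G$ is
strictly convex between $y_l,y_r=\frac12\mp\frac1{\sqrt{24}}$ and strictly
concave on either side. We have $y_\phi=\frac16$, $y_\psi=\frac56$ and
$A_\phi=B_\psi=\frac2{27}$, while both limits in (\ref{cross}) equal $1$. The
double tangent is $\ell=\frac1{16}$, so
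\[
b=-a=\log(1+\sqrt2)\qquad\text{and}\qquad
v(x)=\tfrac18\cosh x\ \text{ on }\oo{a,b}.
\]
Now add to $G$ a smooth bump supported in $\oo{y_l,y_r}$, with value $1$ at
$\frac12$. The measure $\Lop g$ is still positive on part of $[x_l,x_r]$, so
the hypotheses printed in \cite{J} still hold, and $a,b,A,B$ are unchanged.
The formula would give $v(0)=\frac18$, whereas $g(0)=2$. So the condition in
Case VI(b) cannot be omitted.
\end{exmp}

\begin{exmp}[Equality in (\ref{cross})]
Take $G(y)=y(1-y)(1-4y)^2$. It is strictly convex between
$y_l,y_r=(3\mp\sqrt3)/8$ and strictly concave on either side. Here
$y_\phi=\frac1{12}$, $y_\psi=\frac34$, $A_\phi=\frac1{27}$ and $B_\psi=1$. The
two limits in (\ref{cross}) are $1$ and $9$, so the weak inequalities assumed
in \cite{J} hold. By Case VI(a), however, no pair $a<b$ in $\Er$ satisfies
(\ref{q}). Indeed $y-G(y)=y^2(3-4y)^2$, and the problem is solved by the
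one-sided set $\Sr=\co{\frac12\log3,\infty}$.
\end{exmp}

\begin{exmp}[Vanishing coefficients in Case V]
The payoff $g(x)=-\sinh^2x/(2\cosh^3x)$ is the negative of the first one in
Example \ref{ex1}. So $\Lop g$ is negative on $[x_l,x_r]$ and positive on
$\Er$. Both $g/\psi$ and $g/\phi$ have their global maximum at $0$. We are in
Case V, and $A_\phi=B_\psi=0$.
\end{exmp}

\appendix
\section{Finding $\{a,b\}$ as the ends of a highest chord}

A \emph{double tangent} is a line tangent to $G$ at two points $\xi<\eta$ of
$p(\Er)=\oo{0,y_l}\cup\oo{y_r,1}$. The existence step below is an elementary
planar form of the duality in \cite{HS}.

\begin{lem}\label{l:chord}
Let Assumptions \ref{A1} and \ref{A2} hold. In Case VI a double tangent $\ell$
exists if and only if (\ref{cross}) holds. In that event $\ell$, $\xi$ and
$\eta$ are unique, $\xi<y_\phi$, $\eta>y_\psi$, and
\begin{equation}\label{above}
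\ell>G\quad\text{on }\big([0,y_l]\cup[y_r,1]\big)\setminus\{\xi,\eta\}.
\end{equation}
\end{lem}

\begin{proof}
Recall that $G$ is strictly concave on $[0,y_l]$ and on $[y_r,1]$, and
differentiable inside these intervals. Every double tangent therefore has
$\xi<y_l\le y_r<\eta$ and satisfies (\ref{above}).

\emph{Existence.} Assume (\ref{cross}). Then $y_\phi<y_\psi$, since otherwise
$\ell_\psi$ would be the tangent at $y_l$ and would dominate $G$ on $[0,y_l]$.
Fix $c\in\oo{y_\phi,y_\psi}$ and choose
$(\xi,\eta)\in[0,y_\phi]\times[y_\psi,1]$ to maximise the continuous function
\[
\frac{(\eta-c)\,G(\xi)+(c-\xi)\,G(\eta)}{\eta-\xi},
\]
which is the height at $c$ of the chord of $G$ over $[\xi,\eta]$. Let $\ell$
be the line containing this chord. Then
\begin{equation}\label{dom}
\ell\ge G\quad\text{on }[0,y_\phi]\cup[y_\psi,1],
\end{equation}
because a point of the graph above $\ell$ could replace the end of the chord
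on its side of $c$, giving a higher chord.

If $\xi=0$, then $\ell(0)=\ell_\psi(0)$ and
$\ell(\eta)=G(\eta)\le\ell_\psi(\eta)$. Hence $G\le\ell\le\ell_\psi$ near $0$,
contrary to (\ref{cross}). If $\xi=y_\phi$, then (\ref{dom}) shows that the
slope of $\ell$ is at most $G'(y_\phi)$, which is the slope of $\ell_\phi$.
The two lines agree at $y_\phi$, so $G\le\ell\le\ell_\phi$ near $1$, again
contrary to (\ref{cross}). Thus $0<\xi<y_\phi$, and by symmetry
$y_\psi<\eta<1$. By (\ref{dom}), $\xi$ and $\eta$ are local minima of
$\ell-G$, so $\ell$ is a double tangent.

\emph{Uniqueness.} Let $\tilde\ell$ be a double tangent at
$\tilde\xi<\tilde\eta$. By (\ref{above}), $\ell-\tilde\ell$ is non-positive at
$\xi$ and $\eta$, and non-negative at $\tilde\xi$ and $\tilde\eta$. It
therefore has a zero in each of $\oo{0,y_l}$ and $\oo{y_r,1}$. So
$\ell=\tilde\ell$, and (\ref{above}) identifies the points of tangency.

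\emph{Necessity.} A double tangent has $\ell(0)>0$ by (\ref{above}), so
$\ell(y)/y$ is strictly decreasing. Hence
\[
\lim_{y\downarrow0}\frac{G(y)}{y}\ \ge\ \frac{G(\xi)}{\xi}
=\frac{\ell(\xi)}{\xi}\ >\ \frac{\ell(y_\psi)}{y_\psi}\ \ge\ B_\psi .
\]
The second inequality in (\ref{cross}) follows by reflection.
\end{proof}

\end{document}
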